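\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The fastest convergence of the simplest eigenvalue solver\\
with a fixed nonsymmetric preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest preconditioned eigensolver for a symmetric positive definite
pencil $(A,B)$ corrects its iterate by the preconditioned residual.
A known sharp bound guarantees that, from every good initial vector, it reaches
the accuracy $\eps$ in $O(g^{-1}\log(1/\eps))$ steps, where $g$ is the relative
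spectral gap. The preconditioner $T$ only has to satisfy
$\|I-TA\|_A\le\gamma<1$, and need not be symmetric.
We determine how far this guarantee can be improved for an individual pencil
and a fixed $T$. If $T$ is symmetric and $g$ is small, at most a constant
factor can be gained. Without symmetry, the best possible guarantee is of the
order
\[
g^{-1}\bigl(\log(1/\eps)\bigr)^{1-\alpha},\qquad
\alpha=\tfrac2\pi\arcsin\gamma .
\]
Here the constants depend only on $\gamma\in(0,1)$, the number $\eps$ is small
in terms of $\gamma$, and $\log(1/\eps)\le g^{-1/\alpha}$.
The lower bound holds for every pencil and every such $T$. It is attained by
an explicit Toeplitz example with a triangular preconditioner, for which the
method converges superlinearly. We also give a bound of sharp order for the
asymptotic convergence factor. For gaps that follow a $d$-dimensional Weyl
law, it limits the gain to a constant if $\arcsin\gamma<\pi/d$, and this
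threshold is sharp for $d>2$.
\end{abstract}

\section{Introduction}

A preconditioner for a symmetric positive definite matrix $A$ is an
approximate inverse $T$ that is cheap to apply. For a linear system $Ax=b$,
the Richardson iteration
\[
x_{k+1}=x_k-T(Ax_k-b)
\]
multiplies the error by $I-TA$, so the quality of $T$ is naturally measured by
a bound $\gamma<1$ for the energy norm of this matrix. Common preconditioners,
such as a Gauss--Seidel sweep or a multigrid cycle without post-smoothing,
have such a bound although they are not symmetric.

The same preconditioners are used to compute the smallest eigenvalue
$\lambda_1$ of $Ax=\lambda Bx$. If $\lambda_1$ were available, one could run
\begin{equation}\label{e.ideal}
x_{k+1}=x_k-T(A-\lambda_1B)x_k;
\end{equation}
see \cite{oxymoron}. The practical method, known as preconditioned inverse
iteration, uses the Rayleigh quotient of $x_k$ in place of $\lambda_1$.
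In contrast to linear systems, the choice $T=A^{-1}$ does not finish the
computation in one step. It gives inverse iteration, with the convergence
factor $\lambda_1/\lambda_2=1-g$. Thus the difference between $T$ and $A^{-1}$
may help as well as hurt.

The harm that it can do is known exactly. The convergence factor is at most
$1-(1-\gamma)g$, and this bound is sharp \cite{KN03,KN09}.
Bouwmeester, Dougherty, and Knyazev \cite{BDK} observed that it does not
require $T$ to be symmetric, and Argentati, Knyazev, Neymeyr, Ovtchinnikov,
and Zhou \cite{nutshell} gave a short proof in this generality.
For symmetric $T$, other work treats the optimal step size \cite{N12},
weaker conditions on the initial vector \cite{AKSV}, and acceleration by
momentum \cite{EPIC}.

Sharpness of the bound means that some preconditioner is slow. It leaves open
whether another preconditioner of the same quality can be much faster.
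The closest earlier study is that of Neymeyr \cite{N06}, who estimates the
best outcome of one step when a symmetric $T$ is chosen to suit the current
vector. Here we fix $T$ for all steps and all initial vectors. For symmetric
$T$, a variational argument then shows that nothing substantial is gained.
For nonsymmetric $T$ this argument fails. A related effect is known for
Gaussian diffusions \cite{HHS}. Leli\`evre, Nier, and Pavliotis \cite{LNP}
show that, for a positive definite $H$, a suitable skew-symmetric $J$ moves
the real parts of all eigenvalues of $(I+J)H$ to the mean eigenvalue of $H$.
Their optimization places no restriction on $\|J\|$, whereas the restriction
on the size of the perturbation is the essence of our question.

In this paper we show that the possible gain is governed by the exponent
$\alpha=\frac2\pi\arcsin\gamma$. For small $\eps$ with
$\log(1/\eps)\le g^{-1/\alpha}$, the number of steps can be reduced by a factor
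of the order $(\log(1/\eps))^\alpha$, and by no more; see
Theorem~\ref{t.steps}. In particular, for every $\gamma>0$ there are examples
in which a fixed inexact preconditioner beats the exact inverse by an
arbitrarily large factor. Theorem~\ref{t.factor} is the corresponding result
for the asymptotic convergence factor, where the largest gain is of the order
$n^\alpha$ for problems of size about $n$. Theorem~\ref{t.weyl} treats spectra
that obey a Weyl law, and finds that two-dimensional and three-dimensional
problems behave differently.

Several of our tools come from the theory of nonselfadjoint operators.
The balance between the angle of a sector containing the numerical range and
the decay of singular values is familiar from the Keldysh--Lidskii
completeness theorem, where fractional integration is the borderline example
\cite[Chapter~V]{GK}; see also \cite{Lyubich} for iterations built on
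fractional integration. Theorem~\ref{t.factor} can be viewed as a quantitative
matrix counterpart of this phenomenon. Our example uses the fractional
trapezoidal rule of \cite{Lubich}. Estimating an inverse by means of a bounded
analytic function that annihilates the matrix is an established technique;
see, e.g., \cite{Nikolski}. We combine it with the Crouzeix--Palencia theorem
\cite{CP}, and transfer the results from \eqref{e.ideal} to the nonlinear
method with constants that depend neither on the gap nor on the problem size.

\section{Convergence rate bounds}\label{s.bounds}

Let $A$ and $B$ be real symmetric positive definite matrices. As in
\cite{nutshell}, we write the problem as $Bx=\mu Ax$ and use the Rayleigh
quotient $\mu(x)=x^TBx/x^TAx$. We assume that there are at least two distinct
eigenvalues, and denote the two largest by $\mu_1>\mu_2$. Multiplicities are
arbitrary, and $\V$ is the eigenspace of $\mu_1$. The numbers $1-\mu/\mu_1$,
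where $\mu$ runs with multiplicity over the eigenvalues below $\mu_1$, are
denoted by
\[
0<g=h_1\le h_2\le\dots\le h_n<1 .
\]
We call $g=1-\mu_2/\mu_1$ the gap. The method under consideration is
\begin{equation}\label{e.method}
x_{k+1}=x_k+\frac1{\mu(x_k)}\,T\bigl(Bx_k-\mu(x_k)Ax_k\bigr),
\end{equation}
with the same real matrix $T$ in every step. Given $\gamma\in(0,1)$, we call
$T$ \emph{admissible} if
\begin{equation}\label{e.adm}
\|I-A^{1/2}TA^{1/2}\|\le\gamma,
\end{equation}
where $\|\cdot\|$ is the spectral norm. Throughout the paper,
\[
\theta=\arcsin\gamma,\qquad \alpha=\frac{2\theta}{\pi}\in(0,1),\qquad
\eps_\gamma=\Bigl(\frac{1-\gamma}8\Bigr)^2,\qquad \Lambda=\log\frac1\eps .
\]

We measure the error of a vector $x$ by
\[
\eta(x)=\Bigl(\frac{\mu_1-\mu(x)}{\mu_1-\mu_2}\Bigr)^{1/2}.
\]
For admissible $T$ and $\eta(x_k)<1$, the bound of
\cite[Theorem~2.1]{nutshell} gives $\eta(x_{k+1})<1$ and
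\begin{equation}\label{e.known}
\frac{\eta(x_{k+1})^2}{1-\eta(x_{k+1})^2}\le
\sigma^2\frac{\eta(x_k)^2}{1-\eta(x_k)^2},\qquad \sigma=1-(1-\gamma)g .
\end{equation}
For given $A$, $B$, and $T$, let
\[
N(\eps)=\min\bigl\{k:\ \eta(x_k)\le\eps\text{ for every }x_0
\text{ with }\eta(x_0)\le1/2\bigr\}.
\]
For these initial vectors, \eqref{e.known} implies $\eta(x_k)\le\sigma^k$, so
that
\begin{equation}\label{e.knownN}
N(\eps)\le\Bigl\lceil\frac{\Lambda}{(1-\gamma)g}\Bigr\rceil .
\end{equation}
The matrix $I-T(A-B/\mu_1)$ of iteration \eqref{e.ideal} is the identity on
$\V$. The spectral radius $\rho$ of the map that it induces on the quotient by
$\V$ is called the \emph{asymptotic convergence factor}.

Our main result shows how far \eqref{e.knownN} can be improved.

\begin{theorem}\label{t.steps}
Let $\gamma,g\in(0,1)$ and $0<\eps\le\eps_\gamma$.

{\rm(a)} For every pencil with the gap $g$ and every admissible $T$,
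\[
N(\eps)\ge\min\Bigl\{\frac{\Lambda^{1-\alpha}}{640\,g},\
(160\,g)^{-1/\alpha}\Bigr\}.
\]

{\rm(b)} There are a pencil with the gap $g$ and an admissible $T$, both
independent of $\eps$, such that $\rho=0$ and
\[
N(\eps)\le
\begin{cases}
C\,g^{-1}\Lambda^{1-\alpha}&\text{if }\Lambda\le g^{-1/\alpha},\\[2pt]
C\,g^{-1/\alpha}\bigl(1+\log(g^{1/\alpha}\Lambda)\bigr)
&\text{if }\Lambda>g^{-1/\alpha},
\end{cases}
\]
where $C$ depends only on $\gamma$.
\end{theorem}

If $\Lambda\le g^{-1/\alpha}$, then $g^{-1}\Lambda^{1-\alpha}\le g^{-1/\alpha}$.
In this range the two bounds therefore agree up to a factor depending only on
$\gamma$. The next theorem takes the whole spectrum into account.

\begin{theorem}\label{t.factor}
Let $\gamma\in(0,1)$.

{\rm(a)} For every pencil, every admissible $T$, and every $q\in[0,1/\alpha)$,
\begin{equation}\label{e.factor}
\Bigl(\frac{1-\rho}{g}\Bigr)^{1-\alpha q}\le
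\frac{20}{(1-\gamma)^{\alpha q}}
\biggl(\sum_{j=1}^n\Bigl(\frac g{h_j}\Bigr)^q\biggr)^{\alpha}.
\end{equation}
In particular, $\rho\ge1-20\,g\,n^\alpha$.

{\rm(b)} For every $n\ge1$ and $0<g\le n^{-\alpha}/2$, there are a pencil with
these values of $n$ and $g$ and an admissible $T$ such that
\[
\rho\le1-c\,g\,n^\alpha\qquad\text{and}\qquad
c\,j^\alpha\le h_j/g\le C\,j^\alpha\quad(1\le j\le n),
\]
where $c,C>0$ depend only on $\gamma$. Hence \eqref{e.factor} is attained up
to a factor depending only on $\gamma$ and $q$.
\end{theorem}

We say that the gaps follow a Weyl law of dimension $d>0$, with constants
$c_1,c_2>0$, if
\begin{equation}\label{e.weyl}
c_1\,j^{2/d}\le h_j/g\le c_2\,j^{2/d},\qquad 1\le j\le n .
\end{equation}

\begin{theorem}\label{t.weyl}
Let the pencil satisfy \eqref{e.weyl}.

{\rm(a)} If $\gamma\in(0,1)$ and $\arcsin\gamma<\pi/d$, then every admissible
$T$ has $\rho\ge1-Cg$, where $C$ depends only on $\gamma$, $d$, and $c_1$.
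If also $Cg\le1/2$ and $\eps\le\eps_\gamma$, then $N(\eps)\ge\Lambda/(8Cg)$.

{\rm(b)} If $d>2$, then there are $\gamma\in(0,1)$ and $c,C>0$, depending only
on $d$, $c_1$, and $c_2$, and a preconditioner $T$ admissible for this
$\gamma$, such that
\[
\rho\le1-c\,g\,n^{2/d},\qquad
N(\eps)\le C\,g^{-1}\Lambda^{1-2/d}\quad\text{for }1\le\Lambda\le n .
\]
\end{theorem}

The condition in (a) holds for every $\gamma<1$ if $d\le2$, and reads
$\gamma<\sqrt3/2$ if $d=3$. For $d>2$ it cannot be relaxed. Indeed, if
$\arcsin\gamma=\pi/d$, then the pencils of Theorem~\ref{t.factor}(b) satisfy
\eqref{e.weyl} with fixed constants, while $(1-\rho)/g$ is unbounded.

As an illustration, let $B=I$, and let $A-I$ be the graph Laplacian of a
periodic $d$-dimensional grid with $s$ points in each direction. Then
\eqref{e.weyl} holds uniformly in $s$, and $g$ is of the order $s^{-2}$; see
Appendix~II. In two dimensions, \eqref{e.knownN} has the right order on large
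grids for every fixed $\gamma$ and every admissible $T$. In three dimensions,
there are preconditioners for which both $\gamma$ and $\rho$ stay bounded away
from $1$ as $s\to\infty$, and $N(\eps)=O(s^2\Lambda^{1/3})$ for
$1\le\Lambda\le n$.

The proofs start with the change of variables used in \cite{nutshell}.
We replace $x$, $B$, and $T$ by $A^{1/2}x$, $A^{-1/2}BA^{-1/2}$, and
$A^{1/2}TA^{1/2}$, which makes $A=I$. Scaling $B$ does not change
\eqref{e.method}, so we also take $\mu_1=1$. Put
\[
H=I-B,\qquad E=I-T,\qquad \U=\V^\perp .
\]
Then $\|E\|\le\gamma$, the matrix $H$ vanishes on $\V$, and its eigenvalues on
$\U$ are $h_1,\dots,h_n$. Negative powers of $H$ are always taken on $\U$.
Let $T_\U$ be the compression of $T$ to $\U$, so that $\|I-T_\U\|\le\gamma$,
and define on $\U$
\[
L=H^{1/2}T_\U H^{1/2},\qquad G=I-L .
\]
The map induced by $I-TH$ on the quotient by $\V$ is represented by
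$I-T_\U H$, which is similar to $G$. Thus $\rho$ is the spectral radius of $G$.

We need one elementary inequality. If $v=H^{1/2}y$ and $\|f\|\le\gamma\|v\|$,
then $0\le H\le I$ gives
\begin{equation}\label{e.energy}
\|y-H^{1/2}(v-f)\|^2\le\|y\|^2-2(v,v-f)+\|v-f\|^2
\le\|y\|^2-(1-\gamma^2)\|v\|^2 .
\end{equation}
The choice $f=Ev$ shows that $\|G\|^2\le1-(1-\gamma^2)g<1$. The choice
$f=E^Tv$ and summation show that
\begin{equation}\label{e.smooth}
\sum_{j\ge0}\|H^{1/2}(G^T)^jy\|^2\le\frac{\|y\|^2}{1-\gamma^2},\qquad y\in\U .
\end{equation}
We can now compare the methods \eqref{e.ideal} and \eqref{e.method} uniformly
in $k$, $g$, and $n$.

\begin{lemma}\label{l.lin}
Let $0<\eta_0=\eta(x_0)\le(1-\gamma)/4$ and $u=H^{1/2}x_0/\|H^{1/2}x_0\|$.
Then, for all $k\ge0$,
\[
\frac23\Bigl(\|G^ku\|-\frac{\eta_0}{1-\gamma}\Bigr)\le
\frac{\eta(x_k)}{\eta_0}\le
2\Bigl(\|G^ku\|+\frac{\eta_0}{1-\gamma}\Bigr).
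\]
\end{lemma}

\begin{proof}
The iteration is homogeneous, so we may take $\|x_0\|=1$ and multiply each new
iterate $x_{j+1}$ by $\mu(x_j)$. With $\delta_j=1-\mu(x_j)$ and
$r_j=Bx_j-\mu(x_j)x_j=\delta_jx_j-Hx_j$, it becomes
\begin{equation}\label{e.scaled}
x_{j+1}=x_j-Hx_j-Er_j=(I-TH)x_j-\delta_jEx_j .
\end{equation}
Since $r_j\perp x_j$, we have $\|r_j\|\le\|Hx_j\|$ and $\|r_j\|\le\|Bx_j\|$.
The latter inequality shows that $x_{j+1}=Bx_j-Er_j\ne0$.
Put $y_j=H^{1/2}x_j\in\U$. Then
\[
\delta_j=g\,\eta(x_j)^2=\frac{\|y_j\|^2}{\|x_j\|^2},\qquad
\|Hx_j\|\ge\sqrt g\,\|y_j\| .
\]
By \eqref{e.energy} with $f=-Er_j$,
\begin{equation}\label{e.descent}
(1-\gamma^2)\|Hx_j\|^2\le\|y_j\|^2-\|y_{j+1}\|^2 .
\end{equation}
Hence $\|y_j\|$ is nonincreasing, and
$\sum_j\|y_j\|^2\le\eta_0^2/(1-\gamma^2)$.

We bound the length of the trajectory by the standard \L ojasiewicz argument.
The right-hand side of \eqref{e.descent} is at most
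$2g^{-1/2}\|Hx_j\|(\|y_j\|-\|y_{j+1}\|)$. Consequently,
\[
\|x_k-x_0\|\le(1+\gamma)\sum_{j<k}\|Hx_j\|
\le\frac{2\|y_0\|}{(1-\gamma)\sqrt g}=\frac{2\eta_0}{1-\gamma}\le\frac12 .
\]
Thus $1/2\le\|x_j\|\le3/2$ for all $j$, and
$\delta_j\|x_j\|\le2\|y_0\|\,\|y_j\|$.

Equation \eqref{e.scaled} gives $y_{j+1}=Gy_j-\delta_jH^{1/2}Ex_j$.
For a unit vector $y\in\U$, the Cauchy--Schwarz inequality and
\eqref{e.smooth} now yield
\[
|(y_k-G^ky_0,y)|\le
\gamma\sum_{j<k}\delta_j\|x_j\|\,\|H^{1/2}(G^T)^{k-1-j}y\|
\le\frac{2\gamma\eta_0}{1-\gamma^2}\|y_0\|
\le\frac{\eta_0}{1-\gamma}\|y_0\| .
\]
The lemma follows, since $\eta(x_k)/\eta_0=\|y_k\|/(\|y_0\|\,\|x_k\|)$.
\end{proof}

This reduces both lower and upper bounds for $N(\eps)$ to bounds for the
powers of $G$.

\begin{lemma}\label{l.count}
{\rm(a)} If $\eps\le\eps_\gamma$ and $k=N(\eps)$, then
$\rho^k\le\|G^k\|\le e^{-\Lambda/4}$.

{\rm(b)} Let $\Lambda\ge1$. For each $M\in\{1,2,4,\dots\}$ with $M<\Lambda$,
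let $k(M)$ be a positive integer such that $\|G^{k(M)}\|\le e^{-M}/4$. Then
\[
N(\eps)\le k_0+\sum_Mk(M),\qquad
k_0=\Bigl\lceil\frac{\log(4e/(1-\gamma))}{(1-\gamma)g}\Bigr\rceil .
\]
In particular, if $\beta\in(0,1)$, $c>0$, and
\begin{equation}\label{e.fast}
\|G^k\|\le\exp\bigl(M-c\,g\,k\,M^\beta\bigr)\qquad
\text{for all }k\ge0\text{ and }1\le M\le\Lambda,
\end{equation}
then the $k(M)$ can be chosen so that this bound is at most
$Cg^{-1}\Lambda^{1-\beta}$, where $C$ depends only on $\gamma$, $\beta$, and $c$.
\end{lemma}

\begin{proof}
(a) Let $\nu=\|G^k\|\le1$. We may assume that $\nu>0$. Choose unit vectors
$u\in\U$ and $v\in\V$ with $\|G^ku\|=\nu$, and put $x_0=v+sH^{-1/2}u$, $s>0$.
Since $\|H^{-1/2}u\|^2\le1/g$, the quantity
\[
\eta_0^2=\frac{s^2}{g\,(1+s^2\|H^{-1/2}u\|^2)}
\]
takes all values in $(0,1)$. Choose $s$ so that $\eta_0=(1-\gamma)\nu/4$.
Lemma~\ref{l.lin} gives
\[
\eps\ge\eta(x_k)\ge\frac{\eta_0\nu}2=\frac{1-\gamma}8\,\nu^2
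\ge\sqrt\eps\,\nu^2 .
\]

(b) By \eqref{e.known}, the quantity $4\eta/(1-\gamma)$ is at most $e^{-1}$
after $k_0$ steps. If it is at most $e^{-M}$ at some iterate, then, by
Lemma~\ref{l.lin}, it is at most $e^{-2M}$ after $k(M)$ further steps.
(An iterate with $\eta=0$ is stationary.) Using this for $M=1,2,4,\dots$ proves
the first claim. Under \eqref{e.fast}, take
$k(M)=\lceil4M^{1-\beta}/(cg)\rceil$ and sum the geometric series.
\end{proof}

\section{The special case with $T=T^T$: linear convergence}\label{s.sym}

We first consider a symmetric admissible $T$, in order to see what has to be
replaced in general. Let $u$ be a unit vector with $Hu=gu$. The matrix $G$ is
now symmetric, and therefore
\begin{equation}\label{e.sym}
\rho\ge(Gu,u)=1-g\,(Tu,u)\ge1-(1+\gamma)g .
\end{equation}
We have $-\log(1-s)\le2s$ for $0\le s\le1/2$, so Lemma~\ref{l.count}(a) gives
\[
N(\eps)\ge\frac{\Lambda}{16\,g}\qquad\text{if }g\le1/4
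\text{ and }\eps\le\eps_\gamma .
\]
In this range, \eqref{e.knownN} has the right order for every pencil and every
symmetric admissible preconditioner. This includes the exact inverse of $A$
and the symmetric part of any admissible preconditioner.

Without symmetry, only the first inequality in \eqref{e.sym} is lost.
The numerical range of $L$ still comes within $2g$ of the origin, but the
eigenvalues of $L$ need not do so. What remains of the symmetry is that the
numerical range lies in a sector of half-angle $\theta$. The function
$z^{1/\alpha}$ opens this sector to a half-plane, which is how the exponent
$\alpha$ enters the next section.

\section{The general case with $\gamma\in(0,1)$: the lower bounds}
\label{s.lower}

Let $\F$ be the numerical range of $L$, taken over complex unit vectors $y$.
With $h=(Hy,y)\in[g,1)$, we have $|(Ly,y)-h|\le\gamma h$. Hence
\begin{equation}\label{e.sector}
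\F\subset\{z:\ \re z>0,\ |\arg z|\le\theta\}.
\end{equation}
All powers below are principal powers. By \eqref{e.sector}, the function
$\zeta=z^{1/\alpha}$ is analytic near $\F$, and it satisfies $\re\zeta\ge0$ and
$\zeta^\alpha=z$ on $\F$.

The Crouzeix--Palencia theorem \cite{CP} states that, for any square matrix
$L$ with the numerical range $\F$ and any function $f$ analytic in a
neighborhood of $\F$,
\begin{equation}\label{e.cp}
\|f(L)\|\le(1+\sqrt2)\max_{\F}|f| .
\end{equation}
We also use the identity
\[
\|(1-\gamma^2)Sv-v\|^2-\gamma^2\|v\|^2
=(1-\gamma^2)\bigl(\|Sv-v\|^2-\gamma^2\|Sv\|^2\bigr).
\]
It shows that, for an invertible real or complex matrix $S$,
\begin{equation}\label{e.ball}
\|I-S^{-1}\|\le\gamma\quad\Longleftrightarrow\quad
\|(1-\gamma^2)S-I\|\le\gamma .
\end{equation}
All our lower bounds follow from the next lemma.

\begin{lemma}\label{l.key}
Let $\Phi$ be analytic near $\F$, and let $\ell>0$. Suppose that
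\[
|\Phi(z)|\le1\quad\text{and}\quad|1-\Phi(z)|\le2\ell\,|z|^{1/\alpha}
\qquad\text{for }z\in\F,
\]
and that $\|\Phi(L)\|\le1/2$. Then $20\,g\,\ell^\alpha\ge1$.
\end{lemma}

\begin{proof}
On $\F$ we have
$|1-\Phi(z)|\le2\min\{1,\ell|z|^{1/\alpha}\}\le2\ell^\alpha|z|$.
Thus $\Psi(z)=(1-\Phi(z))/z$ is bounded there by $2\ell^\alpha$.
Since $L^{-1}=\Psi(L)(I-\Phi(L))^{-1}$, inequality \eqref{e.cp} gives
\[
\|L^{-1}\|\le4(1+\sqrt2)\,\ell^\alpha\le10\,\ell^\alpha .
\]
On the other hand, let $u$ be a real unit vector with $Hu=gu$.
By \eqref{e.ball} with $S=T_\U^{-1}$,
\[
\|L^{-1}\|\ge(L^{-1}u,u)=\frac{(T_\U^{-1}u,u)}g
\ge\frac1{(1+\gamma)g}\ge\frac1{2g}.\qedhere
\]
\end{proof}

We first construct a suitable $\Phi$ from a small power of $G$.

\begin{lemma}\label{l.power}
If $M\ge1$ and $\|G^k\|\le e^{-M}$, then
$160\,g\,k\ge\min\{M,k\}^{1-\alpha}$.
\end{lemma}

\begin{proof}
Necessarily $k\ge1$. Replacing $M$ by $\min\{M,k\}$, we may assume that
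$1\le M\le k$. The identity $L^{-1}=(I-G^k)^{-1}\sum_{j<k}G^j$ gives
$1/(2g)\le\|L^{-1}\|\le2k$. This proves the claim if $M<5$.

Let $M\ge5$, and put $t=4k$. In the series
$e^{-tL}=e^{-t}\sum_jt^jG^j/j!$, we use $\|G^j\|\le1\le e^{k-j}$ for $j<k$ and
$\|G^j\|\le e^{-M}$ for $j\ge k$. This gives
\begin{equation}\label{e.semigroup}
\|e^{-tL}\|\le e^{k-t+t/e}+e^{-M}\le e^{-k}+e^{-M}\le2e^{-M}.
\end{equation}
Define $s>0$ by $ts^\alpha=M/2$, and set
\[
\varphi(z)=(\zeta+s)^\alpha-s^\alpha,\qquad \Phi(z)=e^{-t\varphi(z)},
\qquad\zeta=z^{1/\alpha}.
\]
These functions are analytic near $\F$. We claim that on $\F$
\begin{equation}\label{e.phi}
\re\varphi(z)\ge0,\qquad|\varphi(z)|\le s^{\alpha-1}|\zeta|,\qquad
\re\bigl(z-\varphi(z)\bigr)\le s^\alpha .
\end{equation}
Concavity of $\log\cos$ gives $\cos(\alpha\psi)\ge(\cos\psi)^\alpha$ for
$|\psi|<\pi/2$. Hence $\re(\zeta+s)^\alpha\ge(\re\zeta+s)^\alpha\ge s^\alpha$,
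which is the first inequality. The second follows by integrating
$\alpha\xi^{\alpha-1}$ along the segment from $s$ to $s+\zeta$, on which
$|\xi|\ge s$. Finally, $\alpha\xi^{\alpha-1}$ has a positive real part on the
segment from $\zeta$ to $\zeta+s$. Thus
$\re(\zeta+s)^\alpha\ge\re\zeta^\alpha=\re z$, which is the third inequality.

By \eqref{e.phi}, on $\F$ we have $|\Phi|\le1$ and
$|1-\Phi|\le t|\varphi|\le(M/s)|\zeta|$. Writing
$\Phi(z)=e^{-tz}e^{t(z-\varphi(z))}$ and using \eqref{e.cp},
\eqref{e.semigroup}, and \eqref{e.phi}, we also obtain
\[
\|\Phi(L)\|\le2e^{-M}(1+\sqrt2)\,e^{M/2}<1/2 .
\]
Lemma~\ref{l.key} applies with $\ell=M/s$, for which
$\ell^\alpha=8kM^{\alpha-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.steps}{\rm(a)}]
Since $\eps\le\eps_\gamma<1/64$, the number $M=\Lambda/4$ exceeds $1$.
By Lemmas~\ref{l.count}(a) and~\ref{l.power}, the integer $k=N(\eps)$ satisfies
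$160gk\ge\min\{M,k\}^{1-\alpha}$. If $M\le k$, this gives
$k\ge\Lambda^{1-\alpha}/(640g)$. Otherwise it gives $k^\alpha\ge1/(160g)$.
\end{proof}

Our second choice of $\Phi$ is a Blaschke product.

\begin{proof}[Proof of Theorem \ref{t.factor}{\rm(a)}]
Let $z_1,\dots,z_n$ be the eigenvalues of $L$, with algebraic multiplicities.
We first show that
\begin{equation}\label{e.trace}
(20\,g)^{-1/\alpha}\le\sum_{j=1}^n|z_j|^{-1/\alpha}.
\end{equation}
Both sides are continuous in $\alpha$, and $T$ remains admissible if $\gamma$
is increased. We may therefore assume that $|\arg z_j|<\theta$, so that
$\omega_j=z_j^{1/\alpha}$ has a positive real part. The functions
\[
b_j(z)=\frac{1-\zeta/\omega_j}{1+\zeta/\overline{\omega_j}}
\]
are analytic near $\F$. Since $\re\zeta\ge0$, they satisfy on $\F$
\[
|b_j|\le1,\qquad
|1-b_j|=\Bigl|\frac\zeta{\omega_j}+b_j\frac\zeta{\overline{\omega_j}}\Bigr|
\le\frac{2|\zeta|}{|\omega_j|}.
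\]
The product $\Phi=b_1\cdots b_n$ is the characteristic polynomial of $L$ times
a function analytic near $\F$, so $\Phi(L)=0$. Moreover,
$|1-\Phi|\le\sum_j|1-b_j|$. Lemma~\ref{l.key} with
$\ell=\sum_j|\omega_j|^{-1}$ proves \eqref{e.trace}.

Weyl's inequality \cite[Chapter~II]{GK} states that, for $q>0$, the sum of the
$q$th powers of the moduli of the eigenvalues of a matrix does not exceed the
same sum for its singular values. The matrix $L^{-1}$ is similar to
$T_\U^{-1}H^{-1}$, whose $j$th largest singular value is at most
$1/((1-\gamma)h_j)$. Also, $|z_j|\ge1-|1-z_j|\ge1-\rho>0$. Therefore
\[
\sum_j|z_j|^{-1/\alpha}\le(1-\rho)^{q-1/\alpha}\sum_j|z_j|^{-q}
\le\frac{(1-\rho)^{q-1/\alpha}}{(1-\gamma)^q}\sum_jh_j^{-q},
\]
where the last step is trivial for $q=0$. Combining this with \eqref{e.trace}
and raising to the power $\alpha$ gives \eqref{e.factor}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.weyl}{\rm(a)}]
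The assumption means that $d/2<1/\alpha$. Fix $q$ strictly between these two
numbers. By \eqref{e.weyl}, the sum in \eqref{e.factor} is at most
$c_1^{-q}\sum_{j\ge1}j^{-2q/d}<\infty$. This proves $1-\rho\le Cg$.
If $Cg\le1/2$, then $\log(1/\rho)\le2Cg$, and Lemma~\ref{l.count}(a) gives the
bound for $N(\eps)$.
\end{proof}

\section{The extremal case: a triangular preconditioner}\label{s.example}

It remains to show that the lower bounds are attained. Let $Z$ be the
$n\times n$ matrix with ones on the first subdiagonal and zeros elsewhere.
Define
\[
w(z)=\Bigl(\frac{1+z}{1-z}\Bigr)^\alpha=1+2\alpha z+\cdots,\qquad
W=w(Z),\qquad R=\frac{W+W^T}2 .
\]
The matrix $W$ is real, lower triangular, and Toeplitz, with a unit diagonal.
The function $w$ maps the unit disk into the sector $|\arg w|\le\theta$.
Since $\alpha<1$, dominated convergence shows that its Taylor coefficients are
the Fourier coefficients of its boundary values. Hence, for real vectors $u,v$
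and $\hat u(\psi)=\sum_{j=0}^{n-1}u_je^{ij\psi}$, the formula
\begin{equation}\label{e.toeplitz}
(f(Z)u,v)=\frac1{2\pi}\int_{-\pi}^{\pi}
f(e^{i\psi})\,\hat u(\psi)\,\overline{\hat v(\psi)}\,d\psi
\end{equation}
holds for $f=w$, as it does for every $f$ analytic near the closed disk.
The matrix $R$ has the same representation with the symbol
\[
\re w(e^{i\psi})=\cos\theta\,|\cot(\psi/2)|^\alpha,
\]
and so it is positive definite. In Appendix~I we verify that its eigenvalues
$\tau_1\ge\dots\ge\tau_n$ satisfy
\begin{equation}\label{e.tau}
\tau_j\le2(n/j)^\alpha\quad(j\le n),\qquad
\tau_j\ge c_0(n/j)^\alpha\quad(j\le n/2),\qquad c_0=\frac{\cos\theta}{10}.
\end{equation}

For a parameter $a\in(0,\gamma/2]$, put
\[
K=I+aR,\qquad X=(1-a)I+aW .
\]
Thus $X$ is the identity plus twice the strictly lower triangular part of $K$,
and applying $X^{-1}$ is one sweep of Gauss--Seidel type. By \eqref{e.tau},
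the eigenvalues $\kappa_j=1+a\tau_j$ of $K$ satisfy
\begin{equation}\label{e.kappa}
a\,c_0\,(n/j)^\alpha\le\kappa_j\le2(n/j)^\alpha,\qquad1\le j\le n,
\end{equation}
where for $j>n/2$ the lower bound follows from $\kappa_j\ge1$.

\begin{lemma}\label{l.model}
It holds that $\|I-K^{1/2}X^{-1}K^{1/2}\|\le\gamma$. For $0<t\le1$, the only
eigenvalue of $I-tX^{-1}$ is $1-t$, and for all $k\ge0$ and $0<M\le n$,
\begin{equation}\label{e.model}
\|(I-tX^{-1})^k\|\le
\exp\Bigl(M-\frac{(1-\gamma)\,t\,k}{1+3a(n/M)^\alpha}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The symbols of $K$ and $X$ are $p=1+a\re w$ and $\chi=1-a+aw$.
In the sector $|\arg w|\le\theta$ we have
$(1-\gamma^2)(\im w)^2\le\gamma^2(\re w)^2$, and hence
\[
|(1-\gamma^2)w-\re w|^2=\gamma^4(\re w)^2+(1-\gamma^2)^2(\im w)^2
\le\gamma^2(\re w)^2 .
\]
Since $0<a\le\gamma/(1+\gamma)$, we also have $|(1-\gamma^2)(1-a)-1|\le\gamma$.
The triangle inequality gives
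\begin{equation}\label{e.symbol}
|(1-\gamma^2)\chi-p|\le\gamma p
\end{equation}
in the disk and almost everywhere on its boundary. By \eqref{e.toeplitz} and
the Cauchy--Schwarz inequality,
\[
\bigl|\bigl(((1-\gamma^2)X-K)u,v\bigr)\bigr|
\le\gamma\,(Ku,u)^{1/2}(Kv,v)^{1/2}.
\]
The first claim now follows from \eqref{e.ball} with $S=K^{-1/2}XK^{-1/2}$.
The second holds because $X$ is triangular with a unit diagonal.

We have $I-tX^{-1}=f(Z)$, where $f=1-t/\chi$ is analytic in the disk because
$\re\chi>0$. The scalar case of \eqref{e.ball} turns \eqref{e.symbol} into
$|1-p/\chi|\le\gamma$. Since $t\le1\le p$,
\[
|f|\le1-\frac tp+\frac tp\Bigl|1-\frac p\chi\Bigr|
\le1-\frac{(1-\gamma)t}p .
\]
Let $s=M/n\le1$. On the circle $|z|=e^{-s}$ we have
$|w|\le(\coth(s/2))^\alpha\le(3/s)^\alpha$, and so $p\le1+3a(n/M)^\alpha$.
We finish with the usual diagonal scaling of a Toeplitz matrix; cf.\ \cite{RT}.
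The matrix $D=\operatorname{diag}(1,e^{-s},\dots,e^{-(n-1)s})$ satisfies
$DZD^{-1}=e^{-s}Z$ and $\|D\|\,\|D^{-1}\|\le e^M$. By \eqref{e.toeplitz},
\[
\|f(Z)^k\|\le e^M\|f(e^{-s}Z)^k\|\le e^M\max_{|z|=e^{-s}}|f(z)|^k,
\]
which proves \eqref{e.model}.
\end{proof}

In the original variables of \eqref{e.method}, our example is
\begin{equation}\label{e.example}
A=\begin{bmatrix}1&0\\0&K\end{bmatrix},\qquad
B=\begin{bmatrix}1&0\\0&K-tI\end{bmatrix},\qquad
T=\begin{bmatrix}1&0\\0&X^{-1}\end{bmatrix},\qquad 0<t\le1 .
\end{equation}
Both $A$ and $B$ are positive definite, and $T$ is admissible by
Lemma~\ref{l.model}. The change of variables of Section~\ref{s.bounds} gives
$H=tK^{-1}$ on $\U$ and $T_\U=K^{1/2}X^{-1}K^{1/2}$. Therefore
\[
\mu_1=1,\qquad h_j=t/\kappa_j,\qquad G=I-tX^{-1},\qquad\rho=1-t .
\]

\begin{proof}[Proof of Theorem \ref{t.steps}{\rm(b)}]
In \eqref{e.example}, take
\[
t=1,\qquad n=\Bigl\lceil\Bigl(\frac2{c_0\gamma g}\Bigr)^{1/\alpha}\Bigr\rceil,
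\qquad a=\frac{1/g-1}{\tau_1}.
\]
Then $n\ge\max\{2,g^{-1/\alpha}\}$. By \eqref{e.tau},
$0<a\le1/(c_0gn^\alpha)\le\gamma/2$, so the choice of $a$ is permitted.
Since $\kappa_1=1/g$, the gap is $g$. Moreover, $G^n=0$ and $\rho=0$.

For $1\le M\le g^{-1/\alpha}$, we have
\[
1+3a(n/M)^\alpha\le\frac{1+3/c_0}{gM^\alpha}.
\]
If $\Lambda\le g^{-1/\alpha}$, then \eqref{e.model} gives \eqref{e.fast} with
$\beta=\alpha$, and Lemma~\ref{l.count}(b) proves the claim.
If $\Lambda>g^{-1/\alpha}$, the same estimate shows that $k_0$ and the terms
with $M\le g^{-1/\alpha}$ in that lemma contribute at most $Cg^{-1/\alpha}$.
There are at most $1+\log_2(g^{1/\alpha}\Lambda)$ other terms. For each of them
we take $k(M)=n\le Cg^{-1/\alpha}$.
\end{proof}

In this example, Lemma~\ref{l.lin} gives
$\eta(x_{k+n})\le2\eta(x_k)^2/(1-\gamma)$ as soon as
$\eta(x_k)\le(1-\gamma)/4$. Thus the stationary method \eqref{e.method}
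converges quadratically in cycles of $n$ steps.

\begin{proof}[Proof of Theorem \ref{t.factor}{\rm(b)}]
In \eqref{e.example}, take $a=\gamma/2$ and $t=g\kappa_1$.
By \eqref{e.kappa}, $t\le2gn^\alpha\le1$. The gap is $g$, and
\[
1-\rho=g\kappa_1\ge a\,c_0\,g\,n^\alpha,\qquad
\frac{ac_0}2\,j^\alpha\le\frac{h_j}g=\frac{\kappa_1}{\kappa_j}
\le\frac2{ac_0}\,j^\alpha .
\]
Since $\alpha q<1$, the sum in \eqref{e.factor} is of the order
$n^{1-\alpha q}$. Both sides of \eqref{e.factor} are therefore of the order
$n^{\alpha(1-\alpha q)}$.
\end{proof}

Finally, we transfer the example to a prescribed pencil, at the price of a
larger $\gamma$.

\begin{proof}[Proof of Theorem \ref{t.weyl}{\rm(b)}]
We work in the variables in which $A=I$. Construct $K$ and $X$ for the
parameter $\gamma_0=\sin(\pi/d)$, whose exponent is $2/d$, with $a=\gamma_0/2$
and the corresponding $c_0$. Put $T_0=K^{1/2}X^{-1}K^{1/2}$.
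Identify $\U$ isometrically with $\mathbb R^n$ so that $H$ and $K$ have a
common orthonormal eigenbasis, with $h_j$ paired with $\kappa_j$.
By \eqref{e.weyl} and \eqref{e.kappa},
\[
c_3\,g\,n^{2/d}\le h_j\kappa_j\le2c_2\,g\,n^{2/d},\qquad c_3=a\,c_0\,c_1 .
\]
Let $t=c_3gn^{2/d}$. Then $t\le ac_0h_n<1$, and the symmetric matrix
$P=t(HK)^{-1}$ has its spectrum in $[c_3/(2c_2),1]$. Define $T$ to be the
identity on $\V$ and $P^{1/2}T_0P^{1/2}$ on $\U$.

Inequality \eqref{e.energy}, with $P$ and $\gamma_0$ in place of $H$ and
$\gamma$, and with $f=(I-T_0)v$, gives
\[
\|I-T\|^2\le1-(1-\gamma_0^2)\frac{c_3}{2c_2}=:\gamma^2<1 .
\]
Since $H^{1/2}P^{1/2}K^{1/2}=\sqrt t\,I$, we have $L=tX^{-1}$, and so
$\rho=1-t$. For $1\le M\le n$, the denominator in \eqref{e.model} is at most
$3(n/M)^{2/d}$. Hence, if $\Lambda\le n$, then \eqref{e.fast} holds with
$\beta=2/d$ and $c=(1-\gamma_0)c_3/3$. Lemma~\ref{l.count}(b) completes the
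proof.
\end{proof}

\section*{Conclusions}

Symmetric and nonsymmetric preconditioners of the same quality $\gamma$ share
the worst case of the fixed step size eigensolver, but their best cases
differ. For small $g$ and $\eps$ with $\log(1/\eps)\le g^{-1/\alpha}$,
dropping the symmetry lowers the best possible exponent of $\log(1/\eps)$ in
the iteration count from $1$ to exactly $\frac2\pi\arccos\gamma$, while the
factor $1/g$ remains. Under a Weyl law with $\arcsin\gamma<\pi/d$, the
standard bound has the right order for every admissible preconditioner as
$g\to0$.

Our results concern the extreme eigenvalue and a preconditioner that does not
change during the iteration. We have not optimized the constants, and for
$\Lambda>g^{-1/\alpha}$ the two bounds of Theorem~\ref{t.steps} differ by the
factor $1+\log(g^{1/\alpha}\Lambda)$. The preconditioner of
Theorem~\ref{t.weyl}(b) is built from the eigenvectors of the pencil, so that
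result is an existence statement. Whether an inexpensive preconditioner can
achieve the same gain for a three-dimensional Laplacian remains open.

\section*{Appendix}

\textbf{I}. We prove \eqref{e.tau} by standard variational arguments.
Let $u_1,\dots,u_j$ be orthonormal eigenvectors of $R$ for
$\tau_1,\dots,\tau_j$, and put $Q=\sum_{l\le j}|\hat u_l|^2$.
The mean value of $Q$ on $[-\pi,\pi]$ is $j$, and $0\le Q\le n$ by Bessel's
inequality. The symbol of $R$ is at most $\cos\theta\,(2/|\psi|)^\alpha$.
This majorant decreases in $|\psi|$, so under these constraints its integral
against $Q$ is largest if $Q=n$ for $|\psi|\le\pi j/n$ and $Q=0$ elsewhere.
Hence
\[
j\tau_j\le\tau_1+\dots+\tau_j
\le\frac{n\cos\theta}\pi\int_0^{\pi j/n}\Bigl(\frac2\psi\Bigr)^\alpha d\psi
=j\,\frac{\cos\theta}{1-\alpha}\Bigl(\frac{2n}{\pi j}\Bigr)^\alpha .
\]
The upper bound follows from
$\cos\theta=\sin((1-\alpha)\pi/2)\le(1-\alpha)\pi/2$.

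Now let $j\le n/2$ and $b=\lfloor n/j\rfloor$, so that $b\ge2$ and
$b\ge n/(2j)$. Given a unit vector $v\in\mathbb R^j$, define a unit vector
$u\in\mathbb R^n$ by
\[
\hat u(\psi)=b^{-1/2}\bigl(1+e^{i\psi}+\dots+e^{i(b-1)\psi}\bigr)\,
\hat v(b\psi).
\]
For $|\psi|\le\pi/b$, we have
$|\hat u(\psi)|^2\ge(4b/\pi^2)|\hat v(b\psi)|^2$ and
$|\cot(\psi/2)|\ge\cot(\pi/(2b))\ge b/2$. Integration over this interval gives
\[
(Ru,u)\ge\frac4{\pi^2}\cos\theta\,\Bigl(\frac b2\Bigr)^\alpha
\ge\frac{\cos\theta}{\pi^2}\Bigl(\frac nj\Bigr)^\alpha .
\]
These vectors $u$ form the unit sphere of a $j$-dimensional subspace, so the
lower bound follows from the Courant--Fischer theorem.

\medskip\noindent
\textbf{II}. The graph Laplacian of the periodic $d$-dimensional grid with
$s\ge3$ points in each direction has the eigenvalues
\[
\xi_\nu=\sum_{l=1}^d4\sin^2(\pi\nu_l/s),\qquad
\nu\in\mathbb Z^d\cap(-s/2,s/2]^d .
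\]
They satisfy $16|\nu|^2/s^2\le\xi_\nu\le4\pi^2|\nu|^2/s^2$ and
$\xi_\nu\le4d$. For the pencil considered after Theorem~\ref{t.weyl}, we have
$n=s^d-1$, and the gaps are $\xi_\nu/(1+\xi_\nu)$ with $\nu\ne0$. Counting
lattice points in cubes shows that the $j$th smallest nonzero value of $|\nu|$,
counted with multiplicity, is of the order $j^{1/d}$. Thus $h_j$ is of the
order $j^{2/d}s^{-2}$, with constants depending only on $d$. This proves
\eqref{e.weyl}, and shows that $gn^{2/d}$ is bounded away from zero.

\begin{thebibliography}{99}\small

\bibitem{AKSV}
F.~Alimisis, D.~Kressner, N.~Shao, and B.~Vandereycken,
\emph{A preconditioned inverse iteration with an improved convergence
guarantee}, arXiv:2412.14665, 2024.

\bibitem{nutshell}
M.~E. Argentati, A.~V. Knyazev, K.~Neymeyr, E.~E. Ovtchinnikov, and M.~Zhou,
\emph{Convergence theory for preconditioned eigenvalue solvers in a nutshell},
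Found. Comput. Math., 17 (2017), pp.~713--727; arXiv:1412.5005.

\bibitem{BDK}
H.~Bouwmeester, A.~Dougherty, and A.~V. Knyazev,
\emph{Nonsymmetric multigrid preconditioning for conjugate gradient methods},
arXiv:1212.6680.

\bibitem{CP}
M.~Crouzeix and C.~Palencia,
\emph{The numerical range is a $(1+\sqrt2)$-spectral set},
SIAM J. Matrix Anal. Appl., 38 (2017), pp.~649--655.

\bibitem{GK}
I.~C. Gohberg and M.~G. Krein,
\emph{Introduction to the Theory of Linear Nonselfadjoint Operators},
American Mathematical Society, Providence, RI, 1969.

\bibitem{HHS}
C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu,
\emph{Accelerating Gaussian diffusions},
Ann. Appl. Probab., 3 (1993), pp.~897--913.

\bibitem{oxymoron}
A.~V. Knyazev, \emph{Preconditioned eigensolvers---an oxymoron?},
Electron. Trans. Numer. Anal., 7 (1998), pp.~104--123.

\bibitem{KN03}
A.~V. Knyazev and K.~Neymeyr,
\emph{A geometric theory for preconditioned inverse iteration III: A short and
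sharp convergence estimate for generalized eigenvalue problems},
Linear Algebra Appl., 358 (2003), pp.~95--114.

\bibitem{KN09}
A.~V. Knyazev and K.~Neymeyr,
\emph{Gradient flow approach to geometric convergence analysis of
preconditioned eigensolvers},
SIAM J. Matrix Anal. Appl., 31 (2009), pp.~621--628.

\bibitem{LNP}
T.~Leli\`evre, F.~Nier, and G.~A. Pavliotis,
\emph{Optimal non-reversible linear drift for the convergence to equilibrium
of a diffusion}, J. Stat. Phys., 152 (2013), pp.~237--274.

\bibitem{Lubich}
Ch.~Lubich, \emph{Discretized fractional calculus},
SIAM J. Math. Anal., 17 (1986), pp.~704--719.

\bibitem{Lyubich}
Yu.~Lyubich,
\emph{The single-point spectrum operators satisfying Ritt's resolvent
condition}, Studia Math., 145 (2001), pp.~135--142.

\bibitem{N06}
K.~Neymeyr,
\emph{A geometric theory for preconditioned inverse iteration IV: On the
fastest convergence cases}, Linear Algebra Appl., 415 (2006), pp.~114--139.

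\bibitem{N12}
K.~Neymeyr,
\emph{A geometric convergence theory for the preconditioned steepest descent
iteration}, SIAM J. Numer. Anal., 50 (2012), pp.~3188--3207.

\bibitem{Nikolski}
N.~K. Nikolski,
\emph{Condition numbers of large matrices and analytic capacities},
St. Petersburg Math. J., 17 (2006), pp.~641--682.

\bibitem{RT}
L.~Reichel and L.~N. Trefethen,
\emph{Eigenvalues and pseudo-eigenvalues of Toeplitz matrices},
Linear Algebra Appl., 162--164 (1992), pp.~153--185.

\bibitem{EPIC}
N.~Shao, W.~Chen, and Z.~Bai,
\emph{EPIC: a provable accelerated eigensolver based on preconditioning and
implicit convexity}, arXiv:2401.11786, 2024.

\end{thebibliography}
\end{document}
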